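# The Memory Cost of Learning-to-Defer in Linear-Gaussian State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

L2D-SLDS routes among $K$ experts by filtering one shared state and one private state per expert. Its full covariance needs storage quadratic in $K$, while a structured variant needs linear storage. We determine how much any router must lose by saving storage. We consider one regime, known and polynomially bounded parameters, shared and private dimensions at most three, and expert availability that may respond to the last $K$ actions. If a router carries $S$ bits between rounds, with $K\le S\le cK^2$, then its optimal worst-case regret over $T\ge CS$ rounds is $\widetilde\Theta(T\sqrt{K/S})$. With $O(K^2\log(KT))$ bits, total regret is at most one. The lower bound uses scalar private states, a constant feature, and at most one available expert per round. When availability ignores the actions, we prove regret $\Omega(TK/S)$ and excess cost $\Omega(T\sqrt{K/S})$ over the full-covariance router.

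## 1 Introduction

A learning-to-defer system chooses between its own forecast and a paid expert forecast. Montreuil et al. (2026) base this choice on a joint state-space model of the target and the experts. Their router, L2D-SLDS, has sublinear regret under predictive-accuracy and information conditions. The benchmark is an oracle that holds the router's own observations.

Accurate filtering is expensive for large pools. The model has $O(K)$ parameters, but conditioning couples the private states, and their covariance has order $K^2$ entries. The authors therefore also propose a structured covariance with $O(K)$ entries. Its projection step preserves every current routing cost, and it nearly matches the full covariance in their experiments.

Could this filter, or a better one, have both linear storage and sublinear regret? The model gives some reason for hope. Private states evolve independently, a consultation involves only one of them, and all interaction passes through a shared state of constant dimension. We show that the two properties are nevertheless incompatible in the worst case, and we find the trade-off between them.

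**Contributions.** All results concern the one-regime instances with known parameters defined in Section 4.1. The lower bounds hold for $K\le S\le cK^2$ and $T\ge CS$.

**i) A lower bound for every router.** Any $S$-bit router has regret $\Omega(T\sqrt{K/S})$ on an instance whose availability responds to recent actions. Randomization and unlimited computation are allowed (Theorem 1(i)).

**ii) Matching upper bounds.** A restarting router attains this rate within a factor $O(\log^{3/2}K)$. A rounded full-covariance router has bounded total regret (Theorem 2).

**iii) Availability that ignores the router.** Regret is still $\Omega(TK/S)$, and the cost exceeds that of the full-covariance router by $\Omega(T\sqrt{K/S})$ (Theorem 1(ii)).

**iv) The accuracy of compressed Kalman filters.** With the decisions removed, the optimal worst-case predictive error of an $S$-bit filter is $\widetilde\Theta(\sqrt{K/S})$ per round in total variation (Corollary 4).

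## 2 Related Work

**Memory in linear prediction.** The closest lower bounds concern streaming regression. Dagan et al. (2019) prove that approximately solving a $d$-dimensional linear system takes $\Omega(d^2)$ bits. Sharan et al. (2019) prove a memory–sample trade-off, and OpenAI (2026) gives a stronger one for noiseless data. Alvarez (2026) shows that quadratically many bits are needed to preserve a ridge predictor's response to a further example. In these problems each example is a dense vector. Here a round involves only four state coordinates, and the observations are noisy. The learner may also refuse an observation, which withholds it from the benchmark too.

**Memory in online learning.** Against the best fixed expert among $K$, with oblivious losses, the optimal regret with $S\le K$ bits is $\widetilde\Theta(\sqrt{KT/S})$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). Near-linear storage suffices there. Ran-Milo et al. (2026) give compact predictors for linear dynamical systems, with a lower bound restricted to filter-based predictors. I know of no earlier bound against arbitrary finite-memory routers in the present model.

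**Borrowed ideas.** The cancelling masks below adapt secure summation (Chaum, 1988). Testing one memory state against many queries is in the spirit of Marsden et al. (2022). The restarting router combines the short-window principle of Sharan et al. (2018) with the optimism and log-determinant analysis of Srinivas et al. (2010). The rounding argument uses the classical nonexpansiveness of the Riccati map (Bougerol, 1993).

## 3 Background

### 3.1 Learning-to-Defer

We use the protocol of Montreuil et al. (2026) with output bound one. In round $t$ the router sees a context $x_t$ and available experts $\mathcal E_t\subseteq\{1,\dots,K\}$. It forms an internal forecast $h_{t,0}\in[-1,1]$, chooses $I_t\in\{0\}\cup\mathcal E_t$, and then observes $y_t$ and $h_{t,I_t}$. Action $k$ costs
$$C_{t,k}=(h_{t,k}-y_t)^2+\beta_k\in[0,5],\qquad \beta_0=0,\quad 0\le\beta_k\le1 .$$

Let $\mathcal P_t$ be the entire observed history before the action, including any random seed. The *oracle cost* is the smallest conditional expected cost given $\mathcal P_t$, over available actions and internal forecasts. The regret $\operatorname{Reg}_T$ is the expected sum of $C_{t,I_t}$ minus the oracle cost. This is $\operatorname{Reg}_T(y^\star)$ in the source paper. Every round contributes a nonnegative amount.

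### 3.2 The State-Space Model

With one regime, their model is
$$
\begin{aligned}
g_t&=A^{(g)}g_{t-1}+\eta^{(g)}_t,& u_{t,k}&=A^{(u)}u_{t-1,k}+\eta^{(u)}_{t,k},\\
r_t&=\psi_t^\top\Gamma_{\rm ref}\,g_t+\varepsilon_{t,r},& d_{t,k}&=\psi_t^\top(\Gamma_kg_t+u_{t,k})+\varepsilon_{t,k},\\
y_t&=\tanh(f_{\rm ref}(x_t)-r_t),& h_{t,k}&=\tanh(f_{\rm ref}(x_t)+d_{t,k}).
\end{aligned}
$$
Here $g_t\in\mathbb R^{d_g}$, $u_{t,k}\in\mathbb R^{d_\alpha}$, and $\psi_t=\psi(x_t)$. All noises are independent centered Gaussians. Observing $y_t$ or $h_{t,k}$ is equivalent to observing $r_t$ or $d_{t,k}$.

## 4 Routing with Bounded Storage

### 4.1 Instances and Memory

Let $K\ge5$ and $\Xi=K^{24}$. Any larger fixed exponent would also do. An instance is *admissible* if the following conditions hold.

- The dimensions satisfy $d_g,d_\alpha\le3$, and there are at most $\Xi$ contexts.
- The stacked state is centered, Gaussian, and stationary. Its covariance is $\preceq\Xi I$, and its process-noise covariance is $\succeq I/\Xi$.
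- Observation rows have norm at most $\Xi$, and emission variances lie in $[1/\Xi,\Xi]$.
- For some variable $U$ independent of the Gaussian variables, $x_t$ is a function of $(t,U)$, and $\mathcal E_t$ is a function of $(t,U)$ and the last $K$ actions.

The instance is *oblivious* if $\mathcal E_t$ does not depend on the actions. In either case, actions never change a target or an expert forecast. Context and availability are conditionally exogenous, as the source paper requires.

An *$S$-bit router* carries a state in $\{0,1\}^S$ between rounds. It knows the model parameters, the law of the schedule, $t$, and $T$, and it has a free random seed. Within a round it may compute any measurable function of its state and its exact inputs.

The *full-covariance router* acts greedily on the exact Kalman filter, without smoothing. It has zero regret on every admissible instance (Lemma 5). Any unavoidable regret is therefore due to storage alone.

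### 4.2 Dense Dependence from Single Consultations

Let the shared state hold a fresh noise $\xi_t$ and its predecessor. Consecutive consultations can then return a private state plus $\xi_t+\xi_{t-1}$. Each reading is dominated by noise, but the noise cancels in an alternating sum. The order in which experts are offered thus determines a linear equation in many private states.

We use this device to reveal approximately $q=w-\lambda Xv$. Here $w$ and $v$ are the private states of two groups of experts, and $X$ is a random matrix with about $S/K$ signs per row. The vector $v$ is revealed afterwards, which lets the oracle recover $w$. A router that could not store $X$ misjudges the sign of a constant fraction of $w$. Each such sign then decides about $S/K$ consultations, with stakes of order $\sqrt{K/S}$.

Two obstacles remain. First, the router can break an equation by declining one consultation, which also blinds the oracle. We therefore cut each equation into short pieces, join them through the private states of auxiliary experts, and offer any interrupted piece again. Second, the equations leak information about $v$ before its disclosure. We bound this leak and give a compression argument that tolerates it.

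### 4.3 A Restarting Router

The upper bound divides time into windows of order $S/\log K$ rounds. At the start of a window the router erases its memory and uses the internal action for $K$ rounds. It then stores rounded observations and filters from the stationary prior. It selects the action with the least predicted cost minus a bonus, which measures how strongly that prediction depends on the forgotten state (Appendix D.1).

### 4.4 Storage and Regret

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Lower bounds).** *Let $K\le S\le cK^2$ and $T\ge CS$.*

*(i) There is an admissible instance on which every $S$-bit router has $\operatorname{Reg}_T\ge cT\sqrt{K/S}$.*

*(ii) There is an oblivious admissible instance on which every $S$-bit router has $\operatorname{Reg}_T\ge cTK/S$. On this instance its expected total cost exceeds that of the full-covariance router by at least $cT\sqrt{K/S}$.*

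*Both instances depend only on $K$ and $S$. They have $d_g=3$, $d_\alpha=1$, $\psi\equiv1$, two contexts, a common fee, and at most one available expert per round.*

The structured filter stores $O(K)$ numbers. At $p$ bits per number, with $p\le cK$ and $T\ge CKp$, its worst-case regret is therefore $\Omega(T/\sqrt p)$. The same holds for every other summary of that size, including sketches and low-rank corrections.

**Theorem 2 (Upper bounds).** *On every admissible instance:*

*(i) for $K\le S\le K^2$ and $T\ge S$, a deterministic $S$-bit router has $\operatorname{Reg}_T\le CT\sqrt{K\log^3K/S}$;*

*(ii) a deterministic router with $CK^2\log(KT)$ bits has $\operatorname{Reg}_T\le1$.*

Let $\operatorname{Reg}^\star_T(K,S)$ be the supremum, over admissible instances, of the best regret achievable with $S$ bits. The two theorems give the following result.

**Corollary 3 (Memory–regret trade-off).** *For $K\le S\le cK^2$ and $T\ge CS$,*
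$$cT\sqrt{K/S}\ \le\ \operatorname{Reg}^\star_T(K,S)\ \le\ CT\sqrt{K\log^3K/S}.$$
*For $S\ge CK^2\log(KT)$, we have $\operatorname{Reg}^\star_T(K,S)\le1$.*

At $S=cK^2$, the loss per round is still at least of order $K^{-1/2}$. A further logarithmic factor in storage makes the *total* loss bounded.

The obstruction also applies to filtering itself. Consider an oblivious instance that offers at most one expert per round. An *$S$-bit filter* follows the memory rules above and always observes the target and the offered forecast. Before seeing them, it outputs a law $\hat p_t$ for them. Let $p_t$ be their true law given the whole observed past.

**Corollary 4 (Filtering accuracy).** *Let $K\le S\le cK^2$ and $T\ge CS$. On some admissible instance of this kind, every $S$-bit filter has*
$$\frac1T\sum_{t\le T}\mathbb E\operatorname{TV}(p_t,\hat p_t)\ge c\sqrt{K/S}.$$
*On every such instance, some $S$-bit filter makes this average at most $C\sqrt{K\log^2K/S}$.*

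Since $\chi^2\ge4\operatorname{TV}^2$, the average $\chi^2$ error on the hard instance is $\Omega(K/S)$. For comparison, the archive-based $O(\sqrt T)$ guarantee of the source paper assumes $\chi^2$ error $O(1/T)$.

## 5 Conclusion

In the worst case, the quadratic storage of L2D-SLDS is necessary for sublinear regret, even with one regime and known parameters. Below that level, the optimal regret per round is $\sqrt{K/S}$ up to logarithms.

The hard instances use designed availability, widely different loadings, and private autocorrelation $1-\Theta(1/S)$. They do not conflict with the source paper's experiments, whose fitted dynamics have norm at most $0.98$. For oblivious instances, the optimal regret per round is located only between $K/S$ and $\widetilde O(\sqrt{K/S})$. The upper bounds do not cover several regimes.

## A Notation and Reading Guide

Appendix B constructs the hard instances, and Appendix C proves Theorem 1. Appendix D proves Theorem 2, and Appendix E proves Corollary 4.

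| Symbol | Meaning |
|---|---|
| $n\asymp K$ | Number of experts of each main type |
| $m\asymp S/K$ | Number of keys in one equation |
| $b$ | Number of pieces in one equation |
| $G,\ X=G/\sqrt m$ | Sign matrix and its normalization |
| $w,\ v,\ q$ | Test values, key values, and $w-\lambda Xv$ |
| $N$ | Number of declined offers in Phases 1 and 2 |

Information is measured in nats. We use one standard random-matrix fact. An $m\times m$ matrix $A$ of independent uniform signs or standard Gaussians satisfies
$$\mathbb E\|A\|_{\rm op}^2\le Cm.\tag{1}$$
This follows by integrating the tail bound in Vershynin (2018, Theorem 4.4.5).

**Lemma 5 (Adaptive designs).** *Let a Gaussian vector be observed through affine functionals. Suppose each functional is chosen from the earlier observations and from a variable independent of the vector. Given that variable and the observations, the vector has the Gaussian law obtained by treating the realized functionals as fixed.*

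*Proof.* Given the variable and the earlier observations, the next functional is fixed. Gaussian conditioning and induction give the claim. ∎

In particular, the Kalman filter is exact. Moreover, a conditional variance is at most the mean squared error of any linear estimate, computed as if the realized design were fixed.

## B The Hard Instances

### B.1 Parameters and Model

Absolute constants are fixed in this order:

1. $\sigma,f,\alpha_0$, in Lemma 6;
2. $\lambda\le1/4$, in Lemma 9;
3. $\delta=(\lambda^2/960)^2$;
4. a sufficiently large $m_0$.

Let $m$ be the least perfect square that is at least $\max\{m_0,\,8S/(\lambda^2K)\}$. Let $n$ be the largest multiple of $m$ with $3n+3\le K$. If $K\le S\le cK^2$ with $c$ small, then $K$ is as large as we need, and
$$m\le CS/K,\qquad n\ge K/4,\qquad n\ge5m/\delta,\qquad S\le\lambda^2nm/2.\tag{2}$$

Put $\rho=1-\delta/(nm)$ and $\alpha=\alpha_0/\sqrt m$. Let $\theta_k(t)$ be independent stationary Gaussian AR(1) processes with variance one and coefficient $\rho$. Then
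$$\mathbb E(\theta_k(t)-\theta_k(t'))^2\le2\delta|t-t'|/(nm).\tag{3}$$

Take independent white noises $\zeta_t\sim\mathcal N(0,\sigma^2)$ and $\xi_t\sim\mathcal N(0,m)$. Give every noise $\varepsilon$ standard deviation $K^{-12}$, and set
$$
\begin{gathered}
g_t=(\zeta_t,\ \xi_t,\ \xi_{t-1}+\varepsilon_{t,g}),\qquad u_{t,k}=\alpha\theta_k(t),\qquad r_t=-\zeta_t+\varepsilon_{t,r},\\
d_{t,k}=u_{t,k}+\frac{\alpha}{a_k}\operatorname{mask}_k(t)+\Lambda_k\zeta_t+\varepsilon_{t,k}.
\end{gathered}
$$
The experts are listed below. Any remaining experts are never offered.

| Type | Number | Weight $a_k$ | Mask | $\Lambda_k$ |
|---|---|---|---|---|
| Test | $n$ | $1$ | $g_{t,2}$ | $1$ |
| Key | $n$ | $a:=\lambda/\sqrt m$ | $g_{t,2}+g_{t,3}$ | $K^8$ |
| Pad | $n$ | $\sqrt n$ | $g_{t,2}+g_{t,3}$ | $K^8$ |
| Opener | $1$ | $K^{-2}$ | $g_{t,2}$ | $K^8$ |
| Spacer | $1$ | $K^{-2}$ | $g_{t,2}+g_{t,3}$ | $K^8$ |
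| Closer | $1$ | $K^{-2}$ | $g_{t,3}$ | $K^8$ |

We call the last three experts *blanks*. The parameter bounds of Section 4.1 hold for large $K$.

Consulting expert $k$ reveals $r_t$ and the *reading*
$$o_t=\frac{a_k}{\alpha}(d_{t,k}+\Lambda_kr_t)=a_k\theta_k(t)+\operatorname{mask}_k(t)+\frac{a_k}{\alpha}(\varepsilon_{t,k}+\Lambda_k\varepsilon_{t,r}).$$
The *residual* of a reading consists of its $\varepsilon$ terms and, for a blank, the term $a_k\theta_k(t)$. Since $a_k/\alpha\le K/\alpha_0$, every residual has standard deviation at most $2K^{-2}$.

### B.2 Probes and Availability

A *probe* consists of a first expert, either a test or the opener, and a signed list of $p$ keys or pads. It offers one expert in each of its rounds $0,\dots,2p+1$.

- Round $0$ offers the first expert.
- The $l$-th listed expert is offered in round $2l$ if its sign is positive, and in round $2l-1$ otherwise. The spacer takes the other of these two rounds.
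- Round $2p+1$ offers the closer.

Suppose all offers are accepted. Each $\xi$ that appears then occurs in exactly two consecutive readings, so it cancels in their alternating sum. Up to residuals, that sum is the signed sum of the terms $a_k\theta_k$, each at the time it was read.

Time is divided into epochs, and each epoch draws an independent block-diagonal $n\times n$ matrix $G$. Its $m\times m$ diagonal blocks have independent uniform signs. These matrices form the variable $U$.

We take $b=\sqrt m$ for Theorem 1(i) and $b=1$ for Theorem 1(ii). The pads form $n/b$ banks of size $b$. An epoch that starts after round $t_0$ has four parts.

**Idle period.** No expert is offered for $L=\lceil(nm/\delta)\log(2/\lambda)\rceil$ rounds. Thus $\rho^L\le\lambda/2$.

**Phase 1.** Each row $i=1,\dots,n$ receives a slot of $6m$ rounds and uses bank $i\bmod(n/b)$. Split the $m$ keys of its block into $b$ equal groups, and run probes $h=1,\dots,b$ in order. Probe $1$ starts with test $i$, and the others start with the opener. Probe $h$ lists, in order:

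- pad $h-1$ of the bank with sign $+$, if $h>1$;
- the keys $j$ of group $h$, with signs $-G_{ij}$;
- pad $h$ of the bank with sign $-$, if $h<b$.

When $b=\sqrt m$, a declined offer restarts the current probe in the next round. When $b=1$, the probe runs once regardless of the actions. Offers stop when the last probe or the slot ends.

A row is *complete* if each of its probes has a fully accepted run. A run takes at most $2m/b+6\le3m/b$ rounds. With fewer than $b$ declines there are at most $2b-1$ runs, and these fit in the slot. Hence an incomplete row has at least $b$ declines.

**Phase 2.** In $nm$ rounds, each key is probed alone $b$ times, with the opener and sign $+$, on a fixed timetable. A key is *lost* if none of these probes is fully accepted. A lost key also accounts for at least $b$ declines.

**Phase 3.** Each test is offered for $m$ rounds, on a fixed timetable.

The context indicates whether the round lies in Phase 3. We set $f_{\rm ref}=f$ there and $f_{\rm ref}=0$ elsewhere. Availability depends on at most $6m\le K$ past actions, and on none when $b=1$. The epoch length is at most $Cnm\le C'S$.

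Fix an epoch, and let $t_*$ be the last round of its Phase 1. Let $w,v\in\mathbb R^n$ collect the values $\theta_k(t_*)$ of the tests and the keys. Put
$$X=G/\sqrt m,\qquad z=Xv,\qquad q=w-\lambda z.$$
Let $N$ be the number of offers declined in Phases 1 and 2.

### B.3 Action Costs

**Lemma 6.** *The constants $\sigma,f,\alpha_0$ and a common fee $\beta\in[0,1/4]$ can be chosen so that the following hold.*

*(i) In Phases 1 and 2, every internal forecast has conditional cost at least $7/8$. The offered expert has conditional cost at most $3/8+e_t$, where $e_t\ge0$ and $\mathbb E\sum_te_t\le Cn/m$ over the epoch.*

*(ii) Consider a Phase 3 round that offers test $i$. For any nonanticipating rule, put $\phi_t=1$ if it consults and $\phi_t=-1$ otherwise. If its internal forecast is $\mathbb Ey_t$, its expected cost is*
$$\operatorname{Var}(y_t)-\tfrac12\gamma\alpha\,\mathbb E[\phi_t\theta_i(t)]+O(\alpha^2),\qquad c\le\gamma\le C,$$
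*where $\gamma$ does not depend on the rule or the round. No other internal forecast does better.*

*Proof.* Write $\zeta\sim\mathcal N(0,\sigma^2)$. Choose $\sigma$ so large that $\operatorname{Var}(\tanh\zeta)>7/8$ and $\mathbb E(\operatorname{sign}\zeta-\tanh\zeta)^2<1/8$. Choose $f>0$ with $\operatorname{Var}(\tanh(f+\zeta))<1/4$. For an independent standard Gaussian $\eta$, put
$$F_0(x)=\mathbb E\big(\tanh(f+\zeta+\alpha_0\eta+x)-\tanh(f+\zeta)\big)^2.$$
Then $F_0(0)\le\alpha_0^2$, and Taylor expansion gives
$$F_0'(0)=3\alpha_0^2\,\mathbb E\big[(\tanh'\cdot\tanh'')(f+\zeta)\big]+O(\alpha_0^3).$$
The function $\tanh'\cdot\tanh''$ is odd and is negative on $(0,\infty)$. The density of $f+\zeta$ is larger at $x>0$ than at $-x$. Hence the expectation is negative. Fix $\alpha_0>0$ so small that $\alpha_0^2\le1/32$, $F_0'(0)<0$, and $F_0(0)<\operatorname{Var}(\tanh(f+\zeta))$.

Let $F$ be the same function with the emission noises included. For large $K$, all the strict inequalities above persist by continuity. Set $\gamma=-F'(0)$ and $\beta=\operatorname{Var}(y_t)-F(0)$, using the Phase 3 variance.

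(ii) The target is independent of the past, so $\mathbb Ey_t$ is the best internal forecast. Given the past and $\theta_i(t)$, consulting costs $\operatorname{Var}(y_t)+F(\alpha\theta_i(t))-F(0)$. The claim follows because $F''$ is bounded and $\mathbb E\theta_i(t)=0$.

(i) The internal cost is at least $\operatorname{Var}(y_t)\ge7/8$. Since $\tanh$ is 1-Lipschitz, test $i$ has conditional squared error at most
$$\tfrac1{16}+\mathbb E[\alpha^2\theta_i(t)^2\mid\mathcal P_t]\le\tfrac18+4\alpha^4\,\mathbb E[\theta_i(t)^4\mid\mathcal P_t].$$
Here we used $x\le1/16+4x^2$. The only test offered in slot $i$ is test $i$. The last terms therefore sum in expectation to at most $6nm\cdot12\alpha^4\le Cn/m$.

Any other expert has conditional squared error at most $1/8+4\,\mathbb E[|h_{t,k}-\operatorname{sign}\zeta_t|\mid\mathcal P_t]$. Its channel is $d_{t,k}=K^8\zeta_t+\nu$, where $\nu$ is centered, is independent of $\zeta_t$, and has standard deviation at most $K^2$. Thus
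$$\mathbb E|h_{t,k}-\operatorname{sign}\zeta_t|\le2\Pr(K^8|\zeta_t|\le|\nu|+K)+2e^{-2K}\le CK^{-6}.$$
Summing over all experts and all rounds of the two phases gives $O(K^{-3})$. Adding the fee proves (i). ∎

## C The Lower Bound

The lemmas below also hold if the router is shown the offered forecast whenever it declines in Phase 3. Appendix E uses this extension.

### C.1 What the Full History Reveals

**Lemma 7.** *Let $\hat w$ be the conditional mean of $w$ given the observed history through Phase 2. Then*
$$\mathbb E\|w-\hat w\|^2\le30\delta n+\mathbb EN/b.$$

*Proof.* By Lemma 5 we may fix the realized design and exhibit linear estimates. For an incomplete row $i$, estimate $w_i$ by zero, which has mean squared error one.

For a complete row, add the alternating sums of its $b$ accepted runs. Then, for each key $j$ of the block that is not lost, add $G_{ij}$ times the alternating sum of one accepted Phase 2 probe. The error has the following independent parts, bounded using (3).

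- The drift of test $i$ has variance at most $16\delta$.
- The drifts of the keys that are not lost contribute at most $ma^2\cdot16\delta\le\delta$.
- Each lost key of the block contributes $a^2$.
- Each pad is read twice, with opposite signs. The intervals between these two readings are disjoint and lie in one slot. The pads therefore contribute at most $n\cdot2\delta\cdot6m/(nm)=12\delta$.
- There are at most $7m$ residuals, which contribute at most $(14m/K^2)^2\le\delta$.

Sum over the rows. Each lost key contributes at most $ma^2\le1$ in total. Finally, the number of incomplete rows plus the number of lost keys is at most $N/b$. ∎

### C.2 The Keys Remain Uncertain After Phase 1

Let $Z$ consist of the router's seed, the blanks' trajectories, and all innovations and noises after $t_*$, except the $\xi_t$ of Phase 3. Let $\mathcal A$ be generated by $U$, $Z$, $q$, and the observed history through $t_*$.

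**Lemma 8.** *Given $\mathcal A$, we have $v\sim\mathcal N(\mu,\Sigma)$, where $0\prec\Sigma\preceq I$ and $(\Sigma^{-1})_{jj}\le1+10\lambda^2$ for every $j$.*

*Proof.* Let $\mathbf Y$ collect all the variables $\theta,\xi,\zeta,\varepsilon$ up to time $t_*$, except the blanks' states. It is a nondegenerate Gaussian vector independent of $(U,Z)$. By Lemma 5, its law given $\mathcal A$ is its prior restricted to an affine subspace. Hence $v$ is conditionally Gaussian, and $\Sigma\preceq I$.

Call $\Delta^\top\operatorname{Cov}(\mathbf Y)^{-1}\Delta$ the *energy* of a shift $\Delta$. Suppose $\Delta$ raises $v_j$ by one and preserves the other key values, $q$, and all observations of the realized design. Condition further on the line through $\mathbf Y$ in direction $\Delta$. On this line $v_j$ has variance $1/\text{energy}$. Therefore
$$(\Sigma^{-1})_{jj}=1/\operatorname{Var}(v_j\mid\mathcal A,v_{-j})\le\text{energy}.$$

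We construct such a shift, equal to zero through round $t_0$. A shift $p(t)$ of one AR(1) process has energy $\sum_t(p(t)-\rho p(t-1))^2/(1-\rho^2)$.

*Key and tests.* Reaching height $x$ during the idle period costs $x^2/(1-\rho^{2L})$, by shifting the innovation at time $t$ in proportion to $\rho^{t_0+L-t}$. Holding that height through Phase 1 costs at most $6nm(1-\rho)x^2=6\delta x^2$. The total is at most $(1+\lambda^2)x^2$.

Shift key $j$ in this way to height $1$. Shift each test $i$ of its block to height $aG_{ij}$. These shifts preserve $q$, and their energy is at most $(1+\lambda^2)(1+ma^2)\le1+3\lambda^2$.

*Pads.* Suppose key $j$ lies in group $h$. For each row $i$ of the block, shift pads $1,\dots,h-1$ of its bank by $x=aG_{ij}/\sqrt n$ throughout slot $i$. Join each such shift to zero by linear ramps of length $R=nm/b$, truncated at $t_*$.

Two slots that use one bank are separated by at least $(n/b-1)6m>2R$ rounds. The ramps of a pad are therefore disjoint and avoid its other slots. One shift with its two ramps has energy at most
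$$\frac{2}{1-\rho}\cdot\frac{2x^2}{R}+2(1-\rho)(2R+6m)x^2\le\frac{5bx^2}{\delta}.$$
There are at most $mb$ such shifts, and $x^2=\lambda^2/(nm)$. By (2), their total energy is at most $5b^2\lambda^2/(\delta n)\le\lambda^2$.

*Masks.* Each probe now contains either no shifted term or exactly two. In the second case, their contributions to the alternating sum have size $a$ and opposite signs. Shift the $\xi_t$ alternately by $\pm a$, from the first of these readings up to the round before the second. With the initial sign chosen to cancel the first term, this preserves every reading of the run.

For an interrupted run, use the same shifts up to the interruption. Different runs do not interact, because the first reading of a run does not involve $\xi_{t-1}$. At most $6m^2$ of the $\xi_t$ are shifted, each with energy $a^2/m$. Their total energy is at most $6\lambda^2$.

The three energies sum to at most $1+10\lambda^2$. ∎

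### C.3 What a Short Summary Cannot Recover

Let $\bar\phi_i\in[-1,1]$ be the average of the router's signs $\phi_t$ over the Phase 3 offers of test $i$.

**Lemma 9.** *If $\lambda$ is a sufficiently small absolute constant, every $S$-bit router satisfies*
$$\sum_{i=1}^n\mathbb E\big[|w_i|-\bar\phi_iw_i\big]\ge\lambda^2n/30.$$

*Proof.* In this proof, $C$ does not depend on $\lambda$.

*Step 1: ambiguous rows.* Put $J=\{i:|q_i|\le\lambda/4\}$ and $\varphi_i=\bar\phi_i\mathbf 1\{i\in J\}$. The variables $w_i$ and $z_i$ are independent standard Gaussians. Since $\lambda\le1/4$,
$$\lambda/6\le\Pr(i\in J)\le\lambda/5,\qquad\mathbb E[|z_i|\mid q_i]\ge\sqrt{\frac{2}{\pi(1+\lambda^2)}}\ge\frac34.$$
Every summand in the lemma is nonnegative. For $i\in J$, we have $|w_i|-\bar\phi_iw_i\ge\lambda|z_i|-\lambda/2-\lambda\varphi_iz_i$. Hence
$$\sum_i\mathbb E\big[|w_i|-\bar\phi_iw_i\big]\ge\lambda^2n/24-\lambda\,\mathbb E[\varphi^\top Xv].\tag{4}$$
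It suffices to prove $\mathbb E[\varphi^\top Xv]\le C\lambda^{3/2}n$.

*Step 2: the part of $v$ already known.* Lemma 8 gives $\Sigma_{jj}\ge1-10\lambda^2$. Since $v$ is independent of $G$,
$$\mathbb E[\mu_j^2\mid G]=1-\mathbb E[\Sigma_{jj}\mid G]\le10\lambda^2.$$
Applying (1) to each block gives $\mathbb E\|X\mu\|^2\le C\lambda^2n$. By Cauchy–Schwarz,
$$\mathbb E[\varphi^\top X\mu]\le\big(\mathbb E|J|\cdot C\lambda^2n\big)^{1/2}\le C\lambda^{3/2}n.\tag{5}$$

*Step 3: many continuations reveal little about $G$.* Let $M$ be the router's memory after round $t_*$. Write $i(t)$ for the test offered in round $t$, and put
$$O=\Big(v,\ \big(\rho^{\,t-t_*}w_{i(t)}+\xi_t\big)_{t\in\text{Phase 3}}\Big).$$
The pair $(Z,O)$ determines every target and every offered forecast in Phases 2 and 3. The timetables of these phases are fixed. Thus $\varphi$ is a function of $(Z,q,M,O)$, and $(Z,q,M)$ is $\mathcal A$-measurable.

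Let $Q_q$ be the law of $O$ when $v\sim\mathcal N(0,I)$ and $w$ is replaced by the fixed vector $q$. We have $\mathbb E[\operatorname{tr}\Sigma+\|\mu\|^2]=n$. Hadamard's inequality and Lemma 8 therefore give
$$\mathbb E\operatorname{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I)\big)=\tfrac12\mathbb E\log\det\Sigma^{-1}\le5\lambda^2n.$$
Each test is read $m$ times with noise variance $m$. Replacing $w$ by $q$ therefore adds at most $\mathbb E\|\lambda z\|^2/2=\lambda^2n/2$, and
$$\mathbb E\operatorname{KL}\big(\operatorname{Law}(O\mid\mathcal A)\,\|\,Q_q\big)\le\tfrac{11}2\lambda^2n.$$

Draw $O^1,\dots,O^{2m}$ independently from $\operatorname{Law}(O\mid\mathcal A)$, and put $\mathcal O=(Z,q,M,O^1,\dots,O^{2m})$. The variable $Z$ is independent of $(G,q)$. Given $(G,v)$, we have $q\sim\mathcal N(-\lambda z,I)$, so $I(G;Z,q)\le\lambda^2n/2$. The chain rule, the preceding display, and (2) give
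$$I(G;\mathcal O)\le\tfrac12\lambda^2n+2m\cdot\tfrac{11}2\lambda^2n+S\le12\lambda^2nm.$$

Put $\hat X=\mathbb E[X\mid\mathcal O]$. The signs of $G$ are independent, so their separate mutual informations with $\mathcal O$ sum to at most $I(G;\mathcal O)$. Pinsker's inequality for each sign gives
$$\mathbb E\|\hat X\|_F^2\le\frac2m\,I(G;\mathcal O)\le24\lambda^2n.\tag{6}$$

*Step 4: one matrix must serve all continuations.* Let $v^l$ and $\varphi^l$ be computed from $O^l$, using the same $(Z,q,M)$. For $l\le m$, we have $\mathbb E[v^{m+l}\mid\mathcal A,O^l]=\mu$. All the vectors $v^l$ and $\varphi^l$ are $\mathcal O$-measurable. Hence
$$\mathbb E[\varphi^\top X(v-\mu)]=\mathbb E[(\varphi^l)^\top X(v^l-v^{m+l})]=\mathbb E[(\varphi^l)^\top\hat X(v^l-v^{m+l})].$$

For a block $B$, let $\Phi_B$ and $V_B$ be the $m\times m$ matrices whose $l$-th columns are the restrictions of $\varphi^l$ and $v^l-v^{m+l}$ to $B$. Then $\|\Phi_B\|_F^2\le m|J\cap B|$, and this bound is $\mathcal A$-measurable. Given $\mathcal A$, the columns of $V_B$ are independent centered Gaussians with a common covariance $\preceq2I$. By (1), $\mathbb E[\|V_B\|_{\rm op}^2\mid\mathcal A]\le Cm$.

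Averaging over $l$ and using (6),
$$
\begin{aligned}
\mathbb E[\varphi^\top X(v-\mu)]&=\frac1m\,\mathbb E\sum_B\langle\hat X_B,\Phi_BV_B^\top\rangle\\
&\le\frac1m\big(24\lambda^2n\big)^{1/2}\big(Cm^2\,\mathbb E|J|\big)^{1/2}\le C\lambda^{3/2}n.
\end{aligned}
$$
Together with (4) and (5), this gives the lower bound $\lambda^2n/24-C\lambda^{5/2}n$. It is at least $\lambda^2n/30$ for small $\lambda$. ∎

### C.4 Proof of Theorem 1

Take the history of any router for which $\mathbb EN\le\delta bn$, and form $\hat w$ from it. The *reference rule* for Phase 3 consults test $i$ exactly when $\hat w_i>0$, and otherwise forecasts $\mathbb Ey_t$.

Write $s_i=\pm1$ for its sign. Then $|w_i|-s_iw_i\le2|w_i-\hat w_i|$. Lemma 7 and Cauchy–Schwarz give
$$\sum_i\mathbb E\big[|w_i|-s_iw_i\big]\le2\sqrt{31\delta}\,n.$$
By (3), $\mathbb E|\theta_i(t)-w_i|\le2\sqrt\delta$ throughout Phase 3. Lemmas 6(ii) and 9 now show that the expected Phase 3 cost of any $S$-bit router exceeds that of the reference rule by at least
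$$\frac{\gamma\alpha m}{2}\Big(\frac{\lambda^2}{30}-2\sqrt{31\delta}-4\sqrt\delta\Big)n-Cn\ \ge\ c_1n\sqrt m\tag{7}$$
for an absolute constant $c_1>0$. Here we used $16\sqrt\delta=\lambda^2/60$, $\alpha m=\alpha_0\sqrt m$, and $m\ge m_0$.

**Regret.** By Lemma 6(i), the regret of any router in Phases 1 and 2 is at least
$$\mathbb EN/2-Cn/m.\tag{8}$$
If the $S$-bit router has $\mathbb EN>\delta bn$, this is at least $\delta bn/4$. Otherwise, build the reference rule from its own history. The oracle can use that rule, so (7) bounds the regret from below.

In both cases the epoch contributes at least $cnb$, because $b\le\sqrt m$. Summing over complete epochs gives $\operatorname{Reg}_T\ge cTb/m$. By (2), this is at least $cT\sqrt{K/S}$ for $b=\sqrt m$ and at least $cTK/S$ for $b=1$.

**Excess cost.** Let $b=1$. The full-covariance router has zero regret, so (8) gives $\mathbb EN\le Cn/m\le\delta n$ on its history. We compare it with the $S$-bit router in each part of an epoch.

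- In the idle period, the full-covariance router has the least possible cost.
- In Phases 1 and 2, both routers receive the same offers. The full-covariance router costs no more than accepting them all. By Lemma 6(i), no router saves more than $Cn/m$ relative to accepting them all.
- In Phase 3, the full-covariance router costs no more than the reference rule built from its history. Thus (7) applies.

Each complete epoch therefore contributes excess cost at least $c_1n\sqrt m/2$. By Lemma 6, a final incomplete epoch contributes at least $-Cn\sqrt m$. For $T\ge CS$ with $C$ large, the total is at least $cT/\sqrt m$. Applying (2) completes the proof. ∎

## D The Upper Bounds

Write $D=d_g+Kd_\alpha\le4K$. Costs lie in $[0,5]$, so changing a predictive law by $\epsilon$ in total variation changes each expected cost by at most $5\epsilon$. This also holds after minimizing over the internal forecast.

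### D.1 Proof of Theorem 2(i)

Use windows of $W=\lfloor S/(C\log K)\rfloor$ rounds. If $W<2K$, the claim follows from $\operatorname{Reg}_T\le5T$. Otherwise, the router takes action $0$ in the first $K$ rounds of each window and stores nothing from them.

**Filtering within a window.** Let $s\sim\mathcal N(0,I_D)$ be the whitened state at the end of this pause. Let $\mathcal W_t$ be generated by $U$ and the observations since the pause. Later availability and actions in the window depend only on these variables, so Lemma 5 applies to $\mathcal W_t$.

The *channel* of action $k$ is $r_t$ if $k=0$, and $(r_t,d_{t,k})$ otherwise. Given $\mathcal W_t$ and $s$, it has a law
$$P_{t,k}=\mathcal N(\nu_{t,k}+\Phi_{t,k}s,\ \Sigma_{t,k})$$
with $\mathcal W_t$-measurable coefficients. By the Markov property, conditioning also on the earlier history does not change this law. The least cost under the laws $P_{t,k}$ is therefore at most the oracle cost in expectation.

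Given $\mathcal W_t$ alone, $s\sim\mathcal N(\hat s_t,V_t^{-1})$. The matrix $V_t$ starts at $I$ and increases by $\Phi_{t,I_t}^\top\Sigma_{t,I_t}^{-1}\Phi_{t,I_t}$ in round $t$. Let $Q_{t,k}$ be the law of the channel given $\mathcal W_t$. Let $c_{t,k}$ be the expected cost under it, using the best internal forecast for $k=0$. Put
$$\omega_{t,k}^2=\operatorname{tr}\big(\Sigma_{t,k}^{-1}\Phi_{t,k}V_t^{-1}\Phi_{t,k}^\top\big),\qquad\chi=4\sqrt{\log K}.$$
The router minimizes the index $c_{t,k}-5\chi\min\{1,\omega_{t,k}\}$, computed from its stored data.

**Storage.** The router stores contexts and actions exactly, so all covariances and all $\omega_{t,k}$ are exact. It rounds each observed value $o$ to a grid of mesh $K^{-A}$ in $[-K^A,K^A]$. The error is at most $K^{-A}(1+o^2)$, and $\mathbb Eo^2\le2(K+1)\Xi^3$.

Predictive means are linear in the observations. Their coefficients are polynomially bounded in $K$, because the observation covariance is $\succeq I/\Xi$ and $W\le K^2$. For a large absolute constant $A$, the largest total-variation error among the computed laws $Q_{t,k}$ therefore has expectation at most $K^{-6}$. Rounding adds at most $10K^{-6}$ to the bound for each round below. The router needs $O(\log K)$ bits per stored round, so it fits in $S$ bits.

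**Optimism.** Put $e=\Sigma_{t,k}^{-1/2}\Phi_{t,k}(s-\hat s_t)$. Given $\mathcal W_t$, this is a centered Gaussian in at most two dimensions, with $\mathbb E\|e\|^2=\omega_{t,k}^2$. The law $Q_{t,k}$ is the mixture of $P_{t,k}$ over $s$. Convexity and Pinsker's inequality give
$$\operatorname{TV}(P_{t,k},Q_{t,k})\le(\|e\|+\omega_{t,k})/2.\tag{9}$$
A Gaussian tail bound in each eigendirection gives $\Pr(\|e\|>\chi\omega_{t,k})\le4K^{-8}$.

Outside an event of probability $K^{-6}$, every index is thus at most the corresponding cost under $P_{t,k}$. The router's conditional cost given $\mathcal W_t$ is $c_{t,I_t}$, up to rounding. Its expected regret in round $t$ is therefore at most
$$5\chi\,\mathbb E\min\{1,\omega_{t,I_t}\}+15K^{-6}.$$

**Summation.** We have $\det V_{t+1}\ge(1+\omega_{t,I_t}^2)\det V_t$. For a fixed design, the window's observations equal $\Psi s$ plus independent noise with covariance $\succeq I/\Xi$. The matrix $\Psi$ has at most $2W$ rows, each of squared norm at most $\Xi^3$. Hence $V_t\preceq(1+2W\Xi^4)I$ throughout, and
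$$\sum_t\min\{1,\omega_{t,I_t}^2\}\le2D\log(1+2W\Xi^4)\le CK\log K.\tag{10}$$
By Cauchy–Schwarz, the regret of one window is at most $5K+C\sqrt{WK}\log K$. There are at most $2T/W$ windows, which proves the bound. ∎

### D.2 Proof of Theorem 2(ii)

The router acts greedily on a Kalman filter. After each round it rounds the predictive mean and the symmetric covariance to a grid of mesh $\eta$ in $[-1/\eta,1/\eta]$. Below, $\mathrm{poly}$ denotes a fixed polynomial in $KT$ that does not depend on $\eta$.

Let $(\mu_t,P_t)$ be the exact predictive moments along the router's history, and let $(\tilde\mu_t,\tilde P_t)$ be the stored ones. Let $F$ and $Q$ be the transition matrix and the process-noise covariance. Let $H_t$ and $R_t$ be the observed rows and their noise covariance. We have $I/\Xi\preceq P_t\preceq\Xi I$, and stationarity gives $\|F\|_{\rm op}\le\Xi$.

**Covariances.** The update
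$$\mathcal R_t(P)=F(P^{-1}+H_t^\top R_t^{-1}H_t)^{-1}F^\top+Q$$
is monotone, and $\mathcal R_t(xP)\preceq x\mathcal R_t(P)$ for $x\ge1$. Rounding changes its output by a relative amount of at most $D\Xi\eta$. For small $\eta$, induction gives
$$e^{-2tD\Xi\eta}P_t\preceq\tilde P_t\preceq e^{2tD\Xi\eta}P_t.$$
The two covariances, and hence the exact and computed predictive gains $J_t$ and $\tilde J_t$, differ by at most $\eta\cdot\mathrm{poly}$.

**Means.** Let $o_t$ be the observed channel and $e_t=\tilde\mu_t-\mu_t$. Then
$$e_{t+1}=(F-J_tH_t)e_t+(\tilde J_t-J_t)(o_t-H_t\mu_t-H_te_t)+\text{rounding}.$$
The Joseph form gives $(F-J_tH_t)P_t(F-J_tH_t)^\top\preceq P_{t+1}$. So the first term is nonexpansive from the norm defined by $P_t^{-1}$ to the norm defined by $P_{t+1}^{-1}$.

By Markov's inequality, all $\|o_t\|$ and $\|\mu_t\|$ are at most $\mathrm{poly}$ outside an event of probability $1/(10T)$. Off that event, each step adds at most $\eta\cdot\mathrm{poly}$ in these norms, as long as $\|e_t\|\le1$. Induction then gives $\|e_t\|\le\eta\cdot\mathrm{poly}$ for all $t\le T$.

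**Regret.** Every channel covariance is $\succeq I/\Xi$. With $\eta=(KT)^{-C}$, every computed predictive law is therefore within $1/(20T)$ of the true one in total variation, off the exceptional event. Greedy routing then loses at most $1/(2T)$ per round. The exceptional event adds at most $1/2$ in total. The storage is $O(D^2\log(KT))$ bits. ∎

## E Proof of Corollary 4

For the lower bound, use the instance with $b=1$. Turn the filter into a router that accepts every offer in Phases 1 and 2. In Phase 3, it chooses the action and internal forecast of least cost under $\hat p_t$, and it is shown the offered forecast in any case.

Here $N=0$, and Appendix C applies. By (7), this router loses at least $c_1n\sqrt m$ per epoch to the reference rule. On the other hand, a rule that is greedy for $\hat p_t$ loses at most $10\operatorname{TV}(p_t,\hat p_t)$ in round $t$ to any rule based on the observed past. Summing over complete epochs gives an average error of at least $c/\sqrt m\ge c'\sqrt{K/S}$.

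For the upper bound, run the window filter of Appendix D.1 with $I_t$ equal to the offered expert, or to $0$ if there is none. Output its rounded version of $Q_{t,I_t}$, mapped through the link, and output any law during the pauses.

The true law is the conditional average of $P_{t,I_t}$ given the observed past. By convexity and (9), the expected error in round $t$ is at most $\mathbb E\min\{1,\omega_{t,I_t}\}+K^{-6}$. By (10) and Cauchy–Schwarz, the average error, including the pauses, is at most
$$C\sqrt{K\log K/W}\le C'\sqrt{K\log^2K/S}.$$
When $W<2K$, the bound is trivial. ∎
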